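# Dirichlet mixtures with a product kernel perform minimum rank factor analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of the bandwidths in a Dirichlet mixture of product normal kernels when the true density is a correlated normal density or a finite mixture of such densities. The bandwidths are then unidentified, since an open set of values reproduces the truth exactly. We show that the posterior nevertheless concentrates on the solutions of Frisch's problem, that is, on the diagonal matrices whose removal from the true covariance matrices leaves the smallest rank $r$. Under a mild boundary condition and for $r\ge1$, the log marginal likelihood ratio has exact order $-(\log n)^{r+1}$. The posterior also chooses among solutions of equal rank. For standardized correlated bivariate normal data and a standard normal or Student base measure, the mixing distribution collapses onto the geometric mean regression line.

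## 1 Introduction

Dirichlet mixtures of normal kernels are well understood as density estimators. Nearly parametric rates at normal mixtures were found in [9] and [23]. Building on [12], Shen and Ghosal [21] obtained adaptive rates on $\mathbb R^d$ for a product kernel with independent priors on its bandwidths $\sigma_1,\dots,\sigma_d$; see also [22].

The first examples of true densities in [21] are the nonsingular normal densities and their finite mixtures. These examples raise a question that rates for the density do not answer. Put $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Whenever $\Sigma-D$ is nonnegative definite,
$$N(\mu,\Sigma)=N(0,D)*N(\mu,\Sigma-D).$$
Hence the model contains the truth once for every such $D$, and no sample can distinguish these representations. Which of them does the posterior use?

Existing results on mixing distributions do not cover this situation. The kernel is fixed in [16]. The closest work is that of Bariletto, Le, Rinaldo and Ho [2], who obtain the rate $\log\log n/\log n$ for an unknown kernel covariance. They identify that covariance by confining all mixing distributions to a known compact set. Upper bounds on the marginal likelihood are given in [11] when the truth is a finite mixture of the kernel itself. Simulations in [6] show that diagonal kernels produce extra components for correlated data. In regular partially identified models, the posterior stays spread over the identified set ([13]), whereas in overfitted finite mixtures it can favor particular representations ([19]).

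We show that the posterior selects the matrices $D$ that minimize the rank of $\Sigma-D$. Finding them is the problem of Frisch [7], also called minimum rank factor analysis; see [17] for a survey. The analogy between mixtures of product densities and factor models goes back to [10]. Here the factor model emerges from a prior that contains no loadings, no subspace and no rank.

The solution of Frisch's problem need not be unique. For $d=2$ there is one for each line between the two regression lines, which is the classical lack of identification in the normal errors-in-variables model ([18]). We prove that the posterior breaks this tie as well. For Student base measures, and for normal base measures scaled to the population variances, it chooses the geometric mean regression ([20]).

The proofs need upper bounds on prior probabilities. We obtain them by packing many disjoint, exponentially tilted copies of a set into the parameter space, using the quasi-invariance of the gamma process ([24]). This separates different ranks. Solutions of equal rank have prior concentration of the same logarithmic order, and we compare their marginal likelihoods directly through Borell's reverse hypercontractivity ([4], [14]).

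Section 2 fixes notation and assumptions, and Section 3 states the theorems. Section 4 gives lower and upper bounds on the prior probability of approximating the truth. The theorems are proved in Section 5, and the auxiliary results in the Appendix.

## 2 Notations and assumptions

### 2.1 Notations

The observations $X_1,\dots,X_n$ are i.i.d. with density $f_0$ on $\mathbb R^d$, and $P_0,E_0$ refer to their law. Throughout, $L=\log n$ and $n$ is sufficiently large. The positive constants $c,C$, and those implied by $\lesssim$, may depend on $f_0$ and the prior but not on $n$.

Let $\phi_D$ be the $N(0,D)$ density, $\phi=\phi_I$ and $p_{F,D}=\phi_D*F$. The Hellinger distance is $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Fourier transforms are written $\hat F(\xi)=\int e^{\mathrm i\xi^\top\theta}dF(\theta)$. The symbols $\preceq,\prec$ denote the Loewner order, and eigenvalues are arranged as $\lambda_1\ge\dots\ge\lambda_d$.

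For a matrix $T$, let $TF$ be the image of $F$ under $\theta\mapsto T\theta$. For a bounded real function $q$, the *tilt* $F^q$ is defined by $dF^q=e^q\,dF/\int e^q\,dF$. For a set $E$ of measures, put $E^q=\{F^q:F\in E\}$.

Given a prior $\Pi$ on $(F,D)$, put
$$\ell_n(F,D)=\prod_{i=1}^n\frac{p_{F,D}(X_i)}{f_0(X_i)},\qquad Z_n=\int\ell_n\,d\Pi,\qquad d\Pi_n=\frac{\ell_n\,d\Pi}{Z_n}.$$
A sequence of sets is *negligible* if its posterior probability $\Pi_n$ tends to zero in $P_0$-probability.

### 2.2 Assumptions on the true density

The first condition is assumed throughout.

- **(C1) Normal mixture:** $f_0(x)=\sum_{j=1}^J\omega_j\phi_{\Sigma_j}(x-\mu_j)$, with $\omega_j>0$ and $\Sigma_j\succ0$.

Let $\mathcal A$ be the set of diagonal matrices with $0\preceq D\preceq\Sigma_j$ for all $j$. Each $D\in\mathcal A$ represents $f_0$, with mixing distribution $F_D=\sum_j\omega_jN(\mu_j,\Sigma_j-D)$. Define
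$$R(D)=\max_j\operatorname{rank}(\Sigma_j-D),\qquad r=\min\{R(D):D\in\mathcal A,\ D\succ0\},$$
$$\mathcal M=\{D\in\mathcal A:R(D)\le r\}.$$
The set $\mathcal A$ has nonempty interior. The set $\mathcal M$ is compact, and it is Lebesgue null when $r<d$. Some statements use one or both of the following conditions.

- **(C2) No lower rank on the boundary:** $R(D)=r$ for every $D\in\mathcal M$, including the singular ones.
- **(C3) One component:** $f_0$ is the $N(\mu,\Sigma)$ density.

**Remark 1** Under (C3), the choice $D=\lambda_d(\Sigma)I$ shows that $r\le d-1$. Suppose that $\Sigma=\Lambda\Lambda^\top+D_0$, where $D_0\succ0$ is diagonal and $\Lambda$ is $d\times k$. Suppose also that deleting any row of $\Lambda$ leaves two disjoint submatrices of rank $k$. Then $r=k$ and $\mathcal M=\{D_0\}$ by Theorem 5.1 of [1], so (C2) holds.

## 3 Main results

We use a prior of the form considered in [21].

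- $F$ follows a Dirichlet process $\mathrm{DP}_\alpha$ with total mass $M=\alpha(\mathbb R^d)$. The measure $\alpha/M$ has a density $a$ with $a(\theta)\gtrsim\exp(-C\|\theta\|^2)$.
- Independently of $F$, the bandwidths $\sigma_i$ are i.i.d. with a positive continuous density on $(0,\infty)$. For some $a_0>0$, $\Pi(\sigma_i\le x)\lesssim\exp(-cx^{-a_0})$ as $x\to0$.

Inverse gamma priors on $\sigma_i$ or on $\sigma_i^2$ are allowed.

**Theorem 1** *Assume (C1).*

*(i) For every $\delta>0$, the set $\{\operatorname{dist}(D,\mathcal M)>\delta\}$ is negligible. So is the event that $F$ lies outside a given weak neighborhood of $\{F_D:D\in\mathcal M\}$.*

*(ii) Under (C2) and (C3), the set $\{\operatorname{dist}(D,\mathcal M)>n^{-\gamma}\}$ is negligible for some $\gamma>0$.*

*(iii) For large $C$ and $\epsilon_n=Cn^{-1/2}(\log n)^{r/2+1}$, the set $\{d_H(p_{F,D},f_0)>\epsilon_n\}$ is negligible.*

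In the setting of Remark 1, the squared bandwidths therefore estimate the unique variances of the factor model at a polynomial rate, and $F$ converges to $N(\mu,\Lambda\Lambda^\top)$. The logarithmic power in (iii) involves $r$, where the bound of [23] for normal mixtures involves $d$. We do not claim that this power or the exponent $\gamma$ is sharp.

The minimum rank also governs the marginal likelihood. As usual, two observations belong to the same cluster if they are generated by the same atom of $F$.

**Theorem 2** *Assume (C1), (C2) and $r\ge1$. There are $c,C>0$ such that, with $P_0$-probability tending to one,*
$$c(\log n)^{r+1}\le-\log Z_n\le C(\log n)^{r+1}.$$
*Moreover, the event that the sample forms fewer than $c(\log n)^r$ clusters is negligible.*

We now turn to ties, under (C3). Call $D\in\mathcal M$ *regular* if $D\succ0$ and every quadratic form on $\ker(\Sigma-D)$ is the restriction of a diagonal form. The second requirement is automatic when $r=d-1$. Say that $a$ is of *Student type* if $a(\theta)\asymp(1+\|\theta\|)^{-\nu}$ for some $\nu>d$.

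**Theorem 3** *Assume (C3) and $r\ge1$. Let $a$ be of Student type, or a normal density with covariance matrix $V$. Let $D_1,D_2\in\mathcal M$, with $D_2$ regular. Suppose that some matrix $T$ satisfies*
$$T(\Sigma-D_1)T^\top=\Sigma-D_2,\qquad T\Sigma T^\top\prec\Sigma,\tag{3.1}$$
*and, in the normal case, $TVT^\top\prec V$. Then $\{D\in U\}$ is negligible for some neighborhood $U$ of $D_1$.*

**Remark 2** The nonzero eigenvalues $\rho_1(D)\ge\dots\ge\rho_r(D)$ of $I-\Sigma^{-1/2}D\Sigma^{-1/2}$ are the squared canonical correlations between the data and the factors. Condition (3.1) holds if $\rho_i(D_2)<\rho_i(D_1)$ for all $i\le r$. To see this, use coordinates in which $\Sigma=I$. Map the $i$th eigenvector for $D_1$ to $\{\rho_i(D_2)/\rho_i(D_1)\}^{1/2}$ times the $i$th eigenvector for $D_2$, and map the remaining eigenvectors to zero.

Thus the posterior prefers few factors and, among equally few, weak ones. We do not determine its limit when several solutions survive this comparison. In the following case only one survives.

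**Corollary 1** *Let $f_0$ be bivariate normal with standard deviations $s_1,s_2$ and correlation $\varrho\ne0$. Let $a$ be of Student type, or normal with $V_{11}/s_1^2=V_{22}/s_2^2$. Then the posterior of $D$ concentrates at*
$$D_*=(1-|\varrho|)\operatorname{diag}(s_1^2,s_2^2).$$
*The posterior of $F$ concentrates weakly at $N(\mu,\Sigma-D_*)$, which is supported on the line through $\mu$ with slope $\operatorname{sign}(\varrho)\,s_2/s_1$.*

## 4 Approximation results

Both propositions are proved in the Appendix. The first rests on the fact that $O(L^r)$ atoms approximate $f_0$ to any polynomial accuracy.

**Proposition 1** *For every $A>0$ there is a constant $C$ such that*
$$\Pi(\|p_{F,D}-f_0\|_\infty\le n^{-A})\ge\exp(-CL^{r+1}).$$

The second is a converse at each fixed value of the bandwidths. Define
$$E_D=\{F:\|p_{F,D}-f_0\|_1\le n^{-1/3}\},\qquad K_j(D)=\prod_{i=1}^d\left(1+\left\lfloor\frac{\kappa L}{\log(e+1/|\lambda_i(\Sigma_j-D)|)}\right\rfloor\right),$$
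where a zero eigenvalue contributes the factor 1.

**Proposition 2** *Fix $\bar\sigma<\infty$. There are $\kappa,c_0,C>0$ such that the following hold for all large $n$, uniformly over $j$ and $0\prec D\preceq\bar\sigma^2I$.*

*(a) If $E_D$ is not empty, then $\lambda_d(\Sigma_j-D)\ge-CL^{-1/2}$.*

*(b) Every $F\in E_D$ has at least $c_0K_j(D)$ support points.*

*(c) $\mathrm{DP}_\alpha(E_D)\le e^M\exp\{-(c_0K_j(D)-1)L/7\}$.*

Each eigenvalue of $\Sigma_j-D$ that stays away from zero thus multiplies the exponent in (c) by a factor of order $\log n$.

## 5 Proof of Theorems

### 5.1 Some useful results

In the stick-breaking representation, $F=\sum_kW_k\delta_{\theta_k}$ with $W_k=Y_k\prod_{l<k}(1-Y_l)$, where the $Y_k\sim\mathrm{Be}(1,M)$ and $\theta_k\sim a$ are independent. Let $\mathcal F(N,A)$ be the set of $F$ whose $N$ largest atoms have total mass at least $1-n^{-A}$. The variables $-\log(1-Y_k)$ are exponential with rate $M$. Hence, as in [15] and [21],
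$$\mathrm{DP}_\alpha(\mathcal F(N,A)^c)\le P\{\mathrm{Poi}(MAL)\ge N\}\le(eMAL/N)^N.\tag{5.1}$$

The next lemma is a form of the quasi-invariance in [24].

**Lemma 1** *If $F\sim\mathrm{DP}_\alpha$ and $\|q\|_\infty\le1/2$, then the law of $F^q$ has a density with respect to $\mathrm{DP}_\alpha$ with values in $[e^{-M},e^M]$.*

The following consequence of reverse hypercontractivity does not depend on the dimension.

**Lemma 2** *Let $X,\varepsilon$ be independent standard normal vectors, let $\|T\|\le t$ with $0<t<1$, and put $X'=TX+(I-TT^\top)^{1/2}\varepsilon$. For an integrable function $Z\ge0$, let $Z'(x)=E\{Z(X)\mid X'=x\}$. Then for $0<\delta<1$,*
$$P\{Z(X)>\delta^{-2/(1-t)}Z'(X)\}\le2\delta.$$

### 5.2 Proof of Theorem 1 (Part I)

We first prove (iii). For large $C_0$, the event $\Omega_n=\{\max_i\|X_i\|\le C_0\sqrt L\}$ has probability tending to one. On it, $\min_if_0(X_i)\ge n^{1-A}$ for some $A$. Then $\|p_{F,D}-f_0\|_\infty\le n^{-A}$ implies $\ell_n\ge(1-1/n)^n$, and Proposition 1 gives
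$$Z_n\ge\exp(-C_1L^{r+1})\quad\text{on }\Omega_n.\tag{5.2}$$
Since $E_0\ell_n=1$, Markov's inequality yields a familiar principle (see, e.g., [5]):
$$\text{sets of prior probability at most }\exp\{-(C_1+1)L^{r+1}\}\text{ are negligible.}\tag{5.3}$$
In particular, $\{\min_i\sigma_i<1/n\}$ is negligible. By (5.1), so is $\mathcal F(N,d+3)^c$ when $N=\lceil CL^{r+1}\rceil$ and $C$ is large.

Choose a cube $Q$ with $\int_Qf_0\ge3/4$. Choose $\bar\sigma$ so large that $\bar\sigma^2I\succeq\Sigma_1$ and that $\int_Qp_{F,D}\le1/4$ whenever $\max_i\sigma_i>\bar\sigma$. The event that at least half of the sample falls in $Q$ has $P_0$-probability tending to one. By Hoeffding's inequality, its probability under any such $p_{F,D}$ is at most $e^{-n/8}$. Fubini's theorem and (5.2) show that $\{\max_i\sigma_i>\bar\sigma\}$ is negligible.

Consider the remaining densities on the ball $\|x\|\le C_0\sqrt L$. Deleting all but the $N$ largest atoms, and all atoms with $\|\theta\|>n$, changes them there by $O(n^{-3})$. What is left depends on $O(N)$ parameters, with ranges and Lipschitz constants polynomial in $n$. These densities therefore fall into $\exp(CNL)$ classes, each of diameter at most $n^{-2}$ in the supremum norm on the ball.

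If a class contains a density $p$ with $d_H(p,f_0)>\epsilon_n$, then $\bar p=p+n^{-2}$ dominates the class on the ball, and
$$\int\sqrt{\bar pf_0}\le1-\epsilon_n^2/2+n^{-1}\int\sqrt{f_0}.$$
Markov's inequality for the square root gives
$$P_0\Big\{\prod_i(\bar p/f_0)(X_i)>e^{-n\epsilon_n^2/2}\Big\}\lesssim e^{-n\epsilon_n^2/4}.$$
If $n\epsilon_n^2$ is a large multiple of $L^{r+2}$, a union bound and (5.2) prove (iii). We have shown that the complement of
$$\mathcal G_n=\{(F,D):d_H(p_{F,D},f_0)\le\epsilon_n,\ 1/n\le\sigma_i\le\bar\sigma\text{ for all }i\}$$
is negligible. On $\mathcal G_n$ we have $\|p_{F,D}-f_0\|_1\le2\epsilon_n$, so $F\in E_D$.

### 5.3 Proof of Theorem 1 (Part II)

On $\mathcal G_n$, Proposition 2(a) gives $\min_j\lambda_d(\Sigma_j-D)\ge-CL^{-1/2}$. If $r<d$ and $\lambda_{r+1}(\Sigma_j-D)\ge\eta$ for a fixed $\eta>0$, then $K_j(D)\gtrsim L^{r+1}$. By Proposition 2(c), the corresponding part of $\mathcal G_n$ has prior probability at most $\exp(-cL^{r+2})$, and it is negligible by (5.3). Compactness of $\{0\preceq D\preceq\bar\sigma^2I\}$ now proves the first statement in (i).

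If $(F_n,D_n)\in\mathcal G_n$ and $D_n\to D\in\mathcal M$, then
$$\hat F_n(\xi)\to\hat f_0(\xi)e^{\xi^\top D\xi/2}=\hat F_D(\xi).$$
Lévy's continuity theorem gives the second statement.

For (ii), write $\lambda_i=\lambda_i(\Sigma-D)$, and let $\xi$ be a unit eigenvector for $\lambda_d$. On $\mathcal G_n$,
$$e^{-\lambda_d/2}=|\hat f_0(\xi)|e^{\xi^\top D\xi/2}\le|\hat F(\xi)|+Cn^{-1/3},$$
so $\lambda_d\ge-Cn^{-1/3}$.

By (C2), the eigenvalues $\lambda_1,\dots,\lambda_r$ are bounded away from zero in a neighborhood of $\mathcal M$, and by (i) we may restrict attention to this neighborhood. There, $\lambda_{r+1}\ge n^{-\gamma_0}$ implies $K_1(D)\ge cL^r/\gamma_0$ for large $n$, with $c$ independent of $\gamma_0$. For small $\gamma_0\in(0,1/3)$, this event is negligible by Proposition 2(c) and (5.3). Hence, outside a negligible set,
$$u(D):=\sum_{i>r}|\lambda_i|\lesssim n^{-\gamma_0}.$$

On the diagonal matrices with $0\preceq D\preceq\bar\sigma^2I$, the functions $u$ and $\operatorname{dist}(\cdot,\mathcal M)$ are continuous and semialgebraic. They have the same zeros because $r<d$. For two such functions on a compact semialgebraic set, Łojasiewicz's inequality ([3], Corollary 2.6.7) gives $\operatorname{dist}(D,\mathcal M)^k\lesssim u(D)$ for some integer $k\ge1$. This proves (ii). □

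### 5.4 Proof of Theorem 2

The upper bound on $-\log Z_n$ is (5.2). By (C2) and compactness, $\max_jK_j(D)\gtrsim L^r$ in a neighborhood of $\mathcal M$. Let $\mathcal G_n'$ be the part of $\mathcal G_n$ where $D$ lies in this neighborhood. Proposition 2(c) gives $\Pi(\mathcal G_n')\le\exp(-cL^{r+1})$. By Theorem 1, $Z_n\le2\int_{\mathcal G_n'}\ell_n\,d\Pi$ with probability tending to one. Markov's inequality gives the lower bound.

Let $\vartheta_1,\dots,\vartheta_n$ be the latent locations of the observations. Given these, $D$ and the data, $F$ is a Dirichlet process with parameter $\alpha+\sum_i\delta_{\vartheta_i}$. Its mass outside $\{\vartheta_1,\dots,\vartheta_n\}$ has conditional mean $M/(M+n)$. Outside a negligible event, the normalized restriction of $F$ to this set therefore belongs to $E_D$. Proposition 2(b) completes the proof. □

### 5.5 Proof of Theorem 3

Apply the change of variables $x\mapsto\Sigma^{-1/2}(x-\mu)$, and keep the same letters for the transformed objects. Now $f_0=\phi$, $\|T\|<1$, and $D$ ranges over the image $\mathcal L$ of the diagonal matrices. Put $S_k=I-D_k$ for $k=1,2$.

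*Step 1: a contraction for every $D$ near $D_1$.* The matrix $T$ maps the range of $S_1$, of dimension at most $r$, onto the range of $S_2$, of dimension $r$. So $S_1$ has rank $r$, and $T$ agrees on its range with an invertible matrix $T_1$. Replacing $T$ by $(1-\eta)T+\eta T_1$ with small $\eta>0$, we may assume that $T$ is invertible.

Consider the map $(T',D')\mapsto T'S_1T'^\top-(I-D')$. Its derivative at $(T,D_2)$ has range
$$\{HS_2+S_2H^\top+\Delta:H\in\mathbb R^{d\times d},\ \Delta\in\mathcal L\}.$$
The first two terms produce every symmetric matrix whose quadratic form vanishes on $\ker S_2$. By regularity, the derivative is onto the symmetric matrices.

The implicit function theorem now gives a bounded neighborhood $U$ of $D_1$ and continuous maps $T=T(D)$ and $D'=D'(D)\in\mathcal L$ on $U$ such that
$$D'=TDT^\top+I-TT^\top.\tag{5.4}$$
After shrinking $U$, the $r$ largest eigenvalues of $I-D$ are at least $c$, and
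$$\|T\|\le t<1,\qquad|\det T|\ge c,\qquad cI\preceq D'\preceq CI,\qquad a(T\theta)\ge c\,a(\theta)\text{ for all }\theta.\tag{5.5}$$
The last inequality is immediate for Student type densities. In the normal case it follows from $T^\top V^{-1}T\prec V^{-1}$, which is equivalent to $TVT^\top\prec V$.

By (5.4), the random map $X\mapsto TX+(I-TT^\top)^{1/2}\varepsilon$ sends $p_{F,D}$ to $p_{TF,D'}$, and it preserves $\phi$. The next lemma supplies many tilts that can be distinguished before this map is applied, but barely affect the likelihood afterwards. Put $H_D=\{F:d_H(p_{F,D},\phi)\le2\epsilon_n\}$.

**Lemma 3** *There are $c_2,\gamma>0$ with the following property. For all large $n$ and every positive definite $D\in U$, there is a set $\mathcal Q_D$ of $\lceil\exp(c_2L^{r+1})\rceil$ functions, each with $\|q\|_\infty\le1/10$, such that:*

*(a) the sets $H_D^q$, $q\in\mathcal Q_D$, are disjoint;*

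*(b) uniformly in $D$, $F\in H_D$ and $q\in\mathcal Q_D$,*
$$E_0\Big[\ell_n(TF,D')\,1\big\{\ell_n(T(F^q),D')<\tfrac12\ell_n(TF,D')\big\}\Big]\lesssim2^{-n^\gamma}.$$

*Step 2: discretizing $D$.* Since $U$ is bounded, there is $C_2$ such that $F(\|\theta\|\le C_2)\ge3/4$ for all $F\in H_D$ and $D\in U$. Let $\mathcal F_0=\{F:F(\|\theta\|\le C_2)\ge1/2\}$. For bounded $D,\tilde D\succeq cn^{-2}I$ with $\|D-\tilde D\|\le n^{-8}$, we claim that
$$\ell_n(F,D)\le2\ell_n(F,\tilde D)\quad\text{on }\Omega_n,\text{ for all }F\in\mathcal F_0.\tag{5.6}$$

Indeed, $D^{-1}\succeq\tilde D^{-1}/(1+\eta)$ and $\det D/\det\tilde D=1+O(\eta)$, with $\eta=Cn^{-6}$. Put $y_D=\int\exp\{-(X_i-\theta)^\top D^{-1}(X_i-\theta)/2\}\,dF$. Jensen's inequality gives $y_D\le y_{\tilde D}^{1/(1+\eta)}$, while $|\log y_{\tilde D}|\lesssim n^2L$. This proves (5.6). We also have $d_H(p_{F,D},p_{F,\tilde D})\le d_H(\phi_D,\phi_{\tilde D})\lesssim n^{-6}$.

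By (5.5), there is $C_3$ such that $p_{F,D'}(X_i)\ge n^{-C_3}$ on $\Omega_n$ for all $F\in\mathcal F_0$. Take $A=C_3+2$ and $N=\lceil CL^{r+1}/\log L\rceil$. Since $r\ge1$, (5.1) and (5.3) show that $\mathcal F(N,A)^c$ is negligible for large $C$. Define
$$\mathcal H_D=H_D\cap\mathcal F(N,A),\qquad Z(D)=\int_{\mathcal H_D}\ell_n(F,D)\,d\mathrm{DP}_\alpha(F).$$
Let $U_n$ be an $n^{-8}$-net of $\{D\in U:\min_i\sigma_i\ge1/n\}$, contained in that set and of size $O(n^{8d})$. Then
$$\Pi_n(D\in U)\le2\max_{D\in U_n}Z(D)/Z_n+o_{P_0}(1).\tag{5.7}$$

*Step 3: contracting.* Put
$$Z'(D)=\int_{\mathcal H_D}\ell_n(TF,D')\,d\mathrm{DP}_\alpha(F).$$
The likelihood ratio after a random map is the conditional expectation of the likelihood ratio before it. Thus $Z(D)$ and $Z'(D)$, as functions of the sample, are related as in Lemma 2 on $\mathbb R^{nd}$. Take $\delta=n^{-9d}$. With probability tending to one,
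$$Z(D)\le n^CZ'(D)\quad\text{for all }D\in U_n.\tag{5.8}$$

*Step 4: tilting.* Integrate Lemma 3(b) over $\mathcal H_D$, and use Markov's inequality and a union bound over $D\in U_n$ and $q\in\mathcal Q_D$. With probability tending to one, for all these pairs,
$$\int_{\mathcal H_D}\ell_n(T(F^q),D')\,d\mathrm{DP}_\alpha(F)\ge\tfrac12\{Z'(D)-2^{-n^\gamma/2}\}.$$
Let $\mathcal H_D^*=\bigcup_{q\in\mathcal Q_D}\mathcal H_D^q$. The union is disjoint, so Lemma 1 gives
$$\int_{\mathcal H_D^*}\ell_n(TF,D')\,d\mathrm{DP}_\alpha(F)\ge\tfrac12e^{-M}e^{c_2L^{r+1}}\{Z'(D)-2^{-n^\gamma/2}\}.\tag{5.9}$$

*Step 5: returning to the prior.* The tilts change masses by a factor of at most $e^{1/5}<3/2$. Hence every $F\in\mathcal H_D^*$ lies in $\mathcal F_0$ and has mass at most $2n^{-A}$ outside its $N$ largest atoms.

Let $\tilde F$ be obtained from $F$ by applying $T$ to these $N$ atoms only. Then $\tilde F\in\mathcal F_0$ and $\|p_{TF,D'}-p_{\tilde F,D'}\|_\infty\lesssim n^{-A}$. By the choice of $A$, we have $\ell_n(TF,D')\le2\ell_n(\tilde F,D')$ on $\Omega_n$.

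Under $\mathrm{DP}_\alpha$, the locations of the ranked atoms are i.i.d. with density $a$ and independent of the weights. By (5.5), the law of $\tilde F$ therefore has density at most $C^N$ with respect to $\mathrm{DP}_\alpha$. So the left side of (5.9) is at most
$$2C^N\int_{\mathcal F_0}\ell_n(F,D')\,d\mathrm{DP}_\alpha(F)\le C^Nn^CZ_n.\tag{5.10}$$
The last step uses (5.6) and the fact that the $n^{-8}$-ball about $D'$ has prior probability at least $cn^{-8d}$.

Since $N=o(L^{r+1})$, inequalities (5.8)–(5.10) give
$$\max_{D\in U_n}Z(D)\le e^{-c_2L^{r+1}/2}Z_n+n^C2^{-n^\gamma/2}$$
with probability tending to one. The theorem follows from (5.2) and (5.7). □

### 5.6 Proof of Corollary 1

The matrix conditions of Theorem 3 are invariant under rescaling and reflecting the coordinates. To check them, we may assume that $s_1=s_2=1$, $\varrho>0$ and, in the normal case, $V_{11}=V_{22}$.

Here $r=1$. Each $D_1\in\mathcal M$ satisfies $\Sigma-D_1=ll^\top$, with $l_1,l_2>0$ and $l_1l_2=\varrho$. The regular point $D_*$ corresponds to $l_*=(\sqrt\varrho,\sqrt\varrho)^\top$. Let $P$ be the orthogonal projection onto $(1,1)^\top$. For $D_1\ne D_*$, put
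$$T=\tau P,\qquad\tau=\frac{2\sqrt{l_1l_2}}{l_1+l_2}<1.$$
Then $Tl=l_*$. Since $P$ commutes with $\Sigma$ and with $V$, we have $T\Sigma T^\top\prec\Sigma$ and $TVT^\top\prec V$.

By Theorem 3, every point of $\mathcal M\setminus\{D_*\}$ has a negligible neighborhood. Finitely many of these cover $\{D\in\mathcal M:\|D-D_*\|\ge\delta\}$, so Theorem 1(i) gives the statement about $D$. The statement about $F$ follows as in Section 5.3. □

## 6 Appendix

Two further lemmas are needed. The first adapts the classical bound for inverses of Vandermonde matrices ([8]).

**Lemma 4** *For all $\Lambda,\eta>0$ there is $\kappa\in(0,1)$ with the following property. Let $S$ be symmetric, with orthonormal eigenvectors $e_i$ and eigenvalues $|\lambda_i|\le\Lambda$. Let $m_i$ be integers with $0\le m_i\le\kappa L/\log(e+1/|\lambda_i|)$, and let $\Xi$ be a translate of*
$$\Big\{L^{-1/2}\sum_ik_ie_i:k_i=0,\dots,m_i\Big\}.$$
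*Then all singular values of $\big[\exp\{-(\xi-\xi')^\top S(\xi-\xi')/2\}\big]_{\xi,\xi'\in\Xi}$ are at least $n^{-\eta}$.*

**Proof** The matrix is a Kronecker product, so it suffices to treat one factor $G=[e^{-\lambda(k-l)^2/(2L)}]_{k,l=0}^m$ with $m\ge1$. Write $G=\Delta W\Delta$, where $\Delta=\operatorname{diag}(e^{-\lambda k^2/(2L)})$, $W=[x_k^l]$ and $x_k=e^{\lambda k/L}$. As $m\le L$,
$$\|\Delta^{-1}\|\le e^{\Lambda m/2},\qquad x_k\le e^\Lambda,\qquad|x_k-x_l|\ge e^{-\Lambda}|\lambda||k-l|/L.$$
Column $k$ of $W^{-1}$ lists the coefficients of $\prod_{l\ne k}(x-x_l)/(x_k-x_l)$. Its $\ell_1$-norm is therefore at most $(CL/|\lambda|)^m/\{k!(m-k)!\}$. Sum over $k$ and use $m!\ge(m/e)^m$. With a constant $C\ge e$ depending only on $\Lambda$,
$$\log\|G^{-1}\|\le m\log(CL/m)+m\log(1/|\lambda|)\le\{\kappa\log(C/\kappa)+\kappa\}L.$$
This is at most $\eta L/d$ for small $\kappa$. □

The second lemma isolates one component of $f_0$.

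**Lemma 5** *For each $j$ there are finitely many $c_s\in\mathbb C$, $u_s\in\mathbb C^d$ and $v_s\in\mathbb R^d$ such that*
$$e^{-\xi^\top\Sigma_j\xi/2}=\sum_{s=1}^{s_0}c_se^{u_s^\top\xi}\hat f_0(\xi+v_s),\qquad\xi\in\mathbb R^d.$$

**Proof** Let $\mathcal V$ be the space of all sums of the form on the right. It is invariant under translations and under multiplication by exponentials. Let $\mathcal E_\Sigma$ be the span of the linearly independent functions $e_{\Sigma,u}(\xi)=\exp(-\xi^\top\Sigma\xi/2+u^\top\xi)$, $u\in\mathbb C^d$. Grouping equal covariance matrices writes $\hat f_0$ as a sum of nonzero elements of finitely many spaces $\mathcal E_\Sigma$.

The operator $A_{\Sigma,v}\psi(\xi)=e^{v^\top\Sigma\xi}\psi(\xi+v)$ preserves $\mathcal V$, and
$$A_{\Sigma,v}e_{\Sigma',u}=e^{u^\top v-v^\top\Sigma'v/2}\,e_{\Sigma',\,u+(\Sigma-\Sigma')v}.$$
It is diagonal on $\mathcal E_\Sigma$, so any given element of that space is annihilated by a nonzero polynomial in $A_{\Sigma,v}$.

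If $\Sigma\ne\Sigma_j$, choose $v$ with $(\Sigma-\Sigma_j)v\ne0$. The operator then has no eigenvector in $\mathcal E_{\Sigma_j}$, because a nonempty finite set of exponents cannot be invariant under a nonzero translation. Hence every nonzero polynomial in it is injective on $\mathcal E_{\Sigma_j}$.

Removing the other groups one at a time, we find a nonzero element of $\mathcal V\cap\mathcal E_{\Sigma_j}$. Choose $v$ so that the numbers $e^{u^\top v}$ are distinct for the exponents $u$ occurring in this element. A polynomial in $A_{\Sigma_j,v}$ then extracts a single term $e_{\Sigma_j,u}$. Multiplying by $e^{-u^\top\xi}$ finishes the proof. □

**Proof of Proposition 1** Take $D_0\in\mathcal M$ with $D_0\succ0$. We first construct $F^*=\sum_{k\le N}w_k\delta_{z_k}$ such that
$$N\lesssim L^r,\qquad\|z_k\|\lesssim\sqrt L,\qquad\|p_{F^*,D_0}-f_0\|_\infty\le n^{-A}/2.$$
If $r=0$, take $F^*=F_{D_0}$. Otherwise write $\Sigma_j-D_0=\Lambda_j\Lambda_j^\top$, with $\Lambda_j$ of size $d\times r$. For $z\in\mathbb R^r$, Bayes' formula gives
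$$\phi_{D_0}(x-\mu_j-\Lambda_jz)\,\phi(z)=\phi_{\Sigma_j}(x-\mu_j)\,\phi_{\Gamma_j}(z-m_j(x)),$$
where $m_j(x)$ is the conditional mean and $\Gamma_j=(I+\Lambda_j^\top D_0^{-1}\Lambda_j)^{-1}$.

By Poisson summation, $\tau^r\sum_{z\in\tau\mathbb Z^r}\phi_\Gamma(z-m)=1+O(e^{-c/\tau^2})$ uniformly in $m$, for each fixed $\Gamma\succ0$. Let $\tau^{-2}$ be a large multiple of $L$. Place mass $\omega_j\tau^r\phi(z)$ at $\mu_j+\Lambda_jz$ for $z\in\tau\mathbb Z^r$, delete the points with $\|z\|>C\sqrt L$, and normalize. For large $C$ this gives $F^*$.

Put $\eta=n^{-A-1}$ and $y_k=w_k/\sum_{l\ge k}w_l$. Consider the $2N+1$ independent events
$$|Y_k-y_k|\le\eta,\qquad\|\theta_k-z_k\|\le\eta\quad(k\le N),\qquad\|D-D_0\|\le\eta.$$
Each has prior probability at least $n^{-C}$. On their intersection, $|W_k-w_k|\le k\eta$ for $k\le N$, and so $\|p_{F,D}-p_{F^*,D_0}\|_\infty\lesssim N^2\eta=o(n^{-A})$. □

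**Proof of Proposition 2** We may assume that $E_D$ is not empty. Put $S=\Sigma_j-D$, $K=K_j(D)$ and $\psi(\xi)=\hat f_0(\xi)e^{\xi^\top D\xi/2}$. With $\kappa_0=1/(\sqrt6\,\bar\sigma)$, every $F\in E_D$ satisfies
$$|\hat F(\xi)-\psi(\xi)|\le n^{-1/3}e^{\bar\sigma^2\|\xi\|^2/2}\le n^{-1/4},\qquad\|\xi\|\le\kappa_0\sqrt L.\tag{6.1}$$
Lemma 5 gives
$$e^{-\xi^\top S\xi/2}=\sum_{s=1}^{s_0}c_se^{-v_s^\top Dv_s/2}\,e^{(u_s-Dv_s)^\top\xi}\,\psi(\xi+v_s),\tag{6.2}$$
and we may use the same $s_0$ for all $j$. For $\|\xi\|=\kappa_0\sqrt L/2$, the right side is at most $e^{C\sqrt L}$ in modulus by (6.1). Taking $\xi$ along the last eigenvector of $S$ proves (a).

Choose $\kappa\le\kappa_0/(3\sqrt d)$ so that Lemma 4 applies with $\eta=1/100$. Let $\Xi$ be the untranslated grid of that lemma with the largest allowed $m_i$, and let $G$ be the corresponding matrix. Then $|\Xi|=K\lesssim L^d$ and $\|\xi\|\le\kappa_0\sqrt L/3$ on $\Xi$.

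Fix $F_1\in E_D$ and put $B_s=[\hat F_1(\xi-\xi'+v_s)]_{\xi,\xi'\in\Xi}$. By (6.1) and (6.2), there are diagonal matrices $\Delta_s,\Delta_s'$ of norm at most $e^{C\sqrt L}$ such that
$$\Big\|G-\sum_s\Delta_sB_s\Delta_s'\Big\|\le n^{-1/4+o(1)}.$$
If every $B_s$ had fewer than $K/s_0$ singular values of size at least $n^{-1/50}$, then $G$ would be within $n^{-1/50+o(1)}$ of a singular matrix. This contradicts Lemma 4. So some $B_s$ has at least $k=\lceil K/s_0\rceil$ such singular values. The rank of $B_s$ is at most the number of support points of $F_1$, which proves (b) with $c_0=1/s_0$.

For (c), we may assume $k\ge2$. For $b\in\mathbb C^\Xi$, let $h_b(\theta)=\sum_\xi b_\xi e^{-\mathrm i\xi^\top\theta}$. Every coordinate of $B_sb$ is bounded in modulus by $\|h_b\|_{L_2(F_1)}$. Hence there is a complex subspace of dimension $k-1$ on which
$$\int h_b\,dF_1=0,\qquad\int|h_b|^2dF_1\ge\beta\|b\|^2,\qquad\beta=n^{-1/25}/K.$$
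On this subspace, the real quadratic form $Q(b)=\int(\operatorname{Re}h_b)^2dF_1$ satisfies $Q(b)+Q(\mathrm ib)\ge\beta\|b\|^2$. Let $\mathcal W_-$ be the real span of its eigenvectors with eigenvalues below $\beta/2$. Then $\mathcal W_-\cap\mathrm i\mathcal W_-=\{0\}$, so $\dim_{\mathbb R}\mathcal W_-\le k-1$. Therefore $Q(b)\ge\beta\|b\|^2/2$ on some real subspace $\mathcal W$ of dimension $k-1$.

For $b\in\mathcal W$, put $q=q_b=\operatorname{Re}h_b$, so that $\|q\|_\infty\le\sqrt K\|b\|$. All frequencies of $q$ and $q^2$ lie in the range of (6.1). For $F,F'\in E_D$, it follows that
$$\Big|\int q\,d(F-F')\Big|\le2\sqrt Kn^{-1/4}\|b\|,\qquad\Big|\int q^2d(F-F')\Big|\le2Kn^{-1/4}\|b\|^2.$$
Taking $F'=F_1$ shows that $\operatorname{Var}_Fq\ge n^{-1/20}\|b\|^2$ for every $F\in E_D$. If $\|q\|_\infty\le1$ and both $F$ and $F^q$ lie in $E_D$, then
$$2\sqrt Kn^{-1/4}\|b\|\ge\int q\,d(F^q-F)=\int_0^1\operatorname{Var}_{F^{uq}}(q)\,du\ge e^{-2}n^{-1/20}\|b\|^2.$$
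This forces $\|b\|<n^{-1/6}$.

By volume comparison, the ball of radius $1/(2\sqrt K)$ in $\mathcal W$ contains at least $n^{(k-1)/7}$ points at mutual distances at least $n^{-1/6}$. The corresponding sets $E_D^{q_b}$ are disjoint, because $F^{q_b}=(F')^{q_{b'}}$ implies $F'=F^{q_{b-b'}}$. By Lemma 1, each has probability at least $e^{-M}\mathrm{DP}_\alpha(E_D)$. These probabilities sum to at most one, which proves (c). □

**Proof of Lemma 1** Write $F=\Gamma/\Gamma(\mathbb R^d)$, where $\Gamma$ is the gamma process with Laplace functional
$$Ee^{-\int g\,d\Gamma}=\exp\Big\{-\int\log(1+g)\,d\alpha\Big\}$$
for bounded $g$ with $\inf g>-1$. Comparing Laplace functionals shows that the law of $e^q\Gamma$ has density $\exp\{-\int q\,d\alpha-\int(e^{-q}-1)\,d\Gamma\}$ with respect to that of $\Gamma$.

The total mass of $\Gamma$ is $\mathrm{Gamma}(M,1)$ and independent of $F$. Integrating it out, we find that the law of $F^q$ has density $e^{-\int q\,d\alpha}(\int e^{-q}dF)^{-M}$. Each of the two factors lies in $[e^{-M/2},e^{M/2}]$. □

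**Proof of Lemma 2** Let $W=tX+\sqrt{1-t^2}\,\varepsilon_1$, with $\varepsilon_1$ an independent standard normal vector. Borell's inequality ([4]; see also [14]) states that, for nonnegative $f$ and $g$,
$$E f(X)g(W)\ge\{Ef(X)^{1-t}\,Eg(W)^{1-t}\}^{s},\qquad s=1/(1-t).$$
The pair $(X,X')$ can be realized through
$$X'=t^{-1}TW+(I-t^{-2}TT^\top)^{1/2}\varepsilon_2,\tag{6.3}$$
with another independent standard normal vector $\varepsilon_2$. Take $f=1_A$ and $g(W)=P(X'\in B\mid W)\le1$. This gives
$$P(X\in A,\ X'\in B)\ge\{P(X\in A)P(X\in B)\}^s.$$

Choose $z$ with $P(Z>z)\le\delta\le P(Z\ge z)$. If $z=0$, the claim is immediate. Otherwise let $A=\{Z\ge z\}$ and $B=\{Z'<z\delta^{2s}\}$. Then
$$z\delta^{2s}\ge E\{Z'(X')1_B(X')\}=E\{Z(X)1_B(X')\}\ge z\{\delta P(X\in B)\}^s.$$
Thus $P(X\in B)\le\delta$. Outside $B\cup\{Z>z\}$, we have $Z\le\delta^{-2s}Z'$. □

**Proof of Lemma 3** Put $S=I-D$, and let $e_1,\dots,e_r$ be orthonormal eigenvectors for its $r$ largest eigenvalues. These eigenvalues lie in $[c,1]$. Using (5.5), fix $A_1\ge4$ such that
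$$\int_{\|\zeta\|>A_1\sqrt L}\big(e^{-\zeta^\top D'\zeta/2}+e^{-\|\zeta\|^2/4}\big)\,d\zeta\le1/n.\tag{6.4}$$
For a small constant $\kappa\le r^{-1/2}$, let $m=\lfloor\kappa L\rfloor$ and
$$\Xi=\Big\{L^{-1/2}\sum_{i\le r}k_ie_i:k_i\in\mathbb Z,\ |k_i|\le m\Big\}.$$
For coefficients with $b_{-\xi}=\overline{b_\xi}$, define the real functions
$$q(\theta)=\sum_{\xi\in\Xi}b_\xi e^{\mathrm i\xi^\top\theta},\qquad g(x)=\sum_{\xi\in\Xi}b_\xi e^{-\xi^\top(S-S^2)\xi/2}e^{\mathrm i\xi^\top Sx}.$$
Both are bounded by $B=\sum_\xi|b_\xi|$. In this proof, $\|g\|$ denotes the norm in $L_2(\phi)$. The Gram matrix of the functions $e^{\mathrm i\xi^\top Sx}$ is the matrix of Lemma 4 for $S^2$. Hence, for small $\kappa$,
$$B\le n^{1/50}\|g\|.\tag{6.5}$$

Let $F\in H_D$ and $p=p_{F,D}$, so that $\|p-\phi\|_1\le n^{-1/3}$. Let $\theta\sim F$ and $X\mid\theta\sim N(\theta,D)$. Then
$$Ee^{\mathrm i\xi^\top\theta+\mathrm i\zeta^\top X}=\hat p(\xi+\zeta)\,e^{\xi^\top D\zeta+\xi^\top D\xi/2}.$$
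If we replace $\hat p$ by $\hat\phi$ and sum against $b_\xi$, we obtain
$$\sum_\xi b_\xi e^{-\xi^\top S\xi/2-\xi^\top S\zeta-\|\zeta\|^2/2}=\widehat{g\phi}(\zeta).\tag{6.6}$$
For $\kappa$ small enough in terms of $A_1$, it follows that
$$\big|E\{q(\theta)e^{\mathrm i\zeta^\top X}\}-\widehat{g\phi}(\zeta)\big|\le Bn^{-1/4},\qquad\|\zeta\|\le A_1\sqrt L.\tag{6.7}$$
Fix such a $\kappa$, and put $\gamma=\min\{1/100,\ \kappa\log(1/t)/4\}$.

*Choice of the tilts.* Require $g$ to be orthogonal in $L_2(\phi)$ to all polynomials of degree less than $m$. Since $g$ depends on only $r$ orthonormal coordinates, this imposes at most $m^r$ linear conditions. The remaining real space has dimension at least $(2m+1)^r-m^r\ge m^r$.

Its ball $\|g\|\le n^{-1/2+\gamma}$ contains a $25\epsilon_n$-separated set of size $\lceil\exp(c_2L^{r+1})\rceil$, for some $c_2>0$. Let $\mathcal Q_D$ consist of the corresponding functions $q$. By (6.5), these functions and their differences have $B\le n^{-2/5}$. For all of them,
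$$dF^q/dF=1+q-Eq(\theta)+O(B^2).\tag{6.8}$$

*Proof of (a).* If two of the sets meet, then $F$ and $F^q$ both lie in $H_D$ for some $F$ and some difference $q$ of distinct elements of $\mathcal Q_D$.

Since $\int g\phi=0$, we have $|Eg(X)|\le Bn^{-1/3}$. Applying (6.7) at the frequencies of $g$ gives $E\{q(\theta)g(X)\}=\|g\|^2+O(B^2n^{-1/4})$. By (6.8) and (6.5),
$$\int g\,(p_{F^q,D}-p_{F,D})=\|g\|^2+O(B^2n^{-1/4})\ge\|g\|^2/2.$$
The integral of $g^2$ against either density is at most $\|g\|^2+B^2n^{-1/3}\le2\|g\|^2$. By the Cauchy–Schwarz inequality, the left side is at most
$$d_H(p_{F^q,D},p_{F,D})\,\sqrt8\,\|g\|\le12\epsilon_n\|g\|.$$
Hence $\|g\|\le24\epsilon_n$, contrary to the separation.

*Proof of (b).* Let $X'=TX+(I-TT^\top)^{1/2}\varepsilon$. Its density is $p'=p_{TF,D'}$, and $\|p'-\phi\|_1\le n^{-1/3}$. Put $\tilde q(x)=E\{q(\theta)\mid X'=x\}$. Let $\tilde g(x)$ be the conditional mean of $g(X)$ given $X'=x$, computed when $X$ is standard normal. Both functions are bounded by $B$.

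For standard normal $X$, conditioning on $W$ in (6.3) multiplies Hermite polynomials of degree $k$ by $t^k$, and further conditioning on $X'$ does not increase the norm. The orthogonality imposed on $g$ therefore gives $\|\tilde g\|\le t^m\|g\|$.

The Fourier transforms of $\tilde qp'$ and $\tilde g\phi$ at $\zeta$ are the two terms in (6.7), evaluated at $T^\top\zeta$ and multiplied by $e^{-\zeta^\top(I-TT^\top)\zeta/2}$. They differ by at most $Bn^{-1/4}$ when $\|\zeta\|\le A_1\sqrt L$. For larger $\zeta$, the first is bounded by $Be^{-\zeta^\top D'\zeta/2}$, and the second by $Be^{-\|\zeta\|^2/4}$ in view of (6.6). Fourier inversion and (6.4) give
$$\|\tilde qp'-\tilde g\phi\|_\infty\lesssim Bn^{-1/4}L^{d/2}.$$
Both $p'$ and $\phi$ have mass $O(n^{-1/3})$ outside $\{\|x\|\le L\}$, so $\|\tilde qp'-\tilde g\phi\|_1\le Bn^{-1/5}$. Consequently,
$$\int\tilde q^2p'\le\int\tilde q\tilde g\phi+B^2n^{-1/5}\le\tfrac12\int\tilde q^2p'+\tfrac12\|\tilde g\|^2+\tfrac32B^2n^{-1/5}.$$
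By (6.5) and the choice of $\gamma$,
$$\int\tilde q^2p'\le(t^{2m}+3n^{-4/25})\|g\|^2\le n^{-1-2\gamma}.$$

Put $u=p_{T(F^q),D'}/p'$. By (6.8), $u=1+\tilde q-\int\tilde qp'+O(B^2)$. Thus
$$\int up'=1,\qquad\|u-1\|_\infty\lesssim n^{-2/5},\qquad\int(u-1)^2p'\lesssim n^{-1-2\gamma}.$$
For $s=n^\gamma$, Taylor's formula gives $u^{-s}\le1-s(u-1)+Cs^2(u-1)^2$, and hence $\int u^{-s}p'\le1+C/n$.

The expectation in (b) equals the probability that $\prod_iu(X_i)<1/2$ for an i.i.d. sample from $p'$. By Markov's inequality, this is at most $2^{-s}(1+C/n)^n\lesssim2^{-n^\gamma}$. □
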